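\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Decision Making Problems with Deep Funnels: The Cost of Depth and the Value of Intermediate Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a funnel, a user moves through a sequence of layers until the first failure, and only a user who passes every layer brings a reward. A contextual bandit with $A$ arms, $J$ layers and $d$ features then has $AJd$ parameters, and existing regret bounds grow polynomially with $J$ when the layers are unrelated. We show that depth costs at most logarithmic factors. For linear layers, an efficient algorithm has regret $\tilde O(\sqrt{AdT})$ over $T$ steps, which is the minimax rate of a single layer. It needs no similarity between layers and no eigenvalue condition. The same holds, up to a lower-order term, for every fixed smooth link whose derivative is bounded below.

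We also determine what the intermediate signals are worth. With two arms and deep linear funnels, an agent that sees only the final conversion has minimax regret $\sqrt T\exp\big((1+o(1))\sqrt{(\log d)(\log T)/8}\big)$ when $\log\log T\ll\log d\ll\log T$. The intermediate signals thus save a factor larger than any polynomial in $d$.
\end{abstract}

\section{Introduction}

Many advertising and recommendation systems are rewarded only at the end of a chain of events. An email is opened and clicked before it yields a purchase. The chain can also be long: a student has to stay through every lesson of a course, and a subscriber has to renew every week.

\citet{xu2020} modelled these problems as contextual bandits with \emph{funnel structure}, where each layer of each arm has its own generalized linear model. Their work raises two questions. How much harder is a funnel than a single layer, and is similarity between layers needed to close the gap? And how much is gained by observing the layers, compared with learning directly from the final conversion? Their regret bound leaves both open. It needs an eigenvalue condition, its leading term is a sum over layers, and it has an additive term that grows as the inverse square of the probability of reaching the last layer. We answer both questions with matching upper and lower bounds for linear layers, and we extend the upper bound to general links.

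\paragraph{Multi-task learning.} A standard way to avoid paying for many tasks is to assume that they are similar \citep{deshmukh2017,xu2020}. We use a different feature of funnels. All layers see the same context, and each user leaves only once. As a result, the product of the $J$ layers can be estimated as accurately as one layer.

\paragraph{Contextual bandits.} For one layer, square-root dependence on the dimension is known for linear models \citep{auer2002a,chu2011} and generalized linear models \citep{li2017}. \citet{bae2026} removed the eigenvalue condition in the logistic case by combining a pilot estimate with a one-step correction, a device that we also use. Cascading bandits have the same first-failure feedback as funnels \citep{kveton2015}. Variance-aware methods remove the length of the cascade from the regret \citep{vial2022,liu2023}. However, their bounds still scale with the number of unknown parameters, which here is $AJd$.

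\paragraph{Survival analysis.} A funnel is a discrete-time survival model. In the linear case our estimator is, up to regularization and stopping, the additive hazards estimator of \citet{aalen1989} in the product-limit form of \citet{kaplan1958}. Its martingale representation is classical \citep{gill1990}. What we add is a finite-sample analysis that holds for every context distribution. Recent survival bandits have either no contexts \citep{cui2026} or one coefficient vector for all times \citep{xu2026}.

\paragraph{Our contributions.}
\begin{enumerate}
\item We give confidence intervals for the conversion probability whose average length is $\tilde O(\sqrt{d/n})$ from $n$ users, at every depth (Theorem~\ref{thm:pred}).
\item We show that the minimax regret of linear funnels is $\tilde\Theta(\sqrt{AdT})$, whether the layers are unrelated or identical. If the pass rates of each layer stay within a known range of constant ratio, the rate improves to $\tilde\Theta(\sqrt{pAdT})$, where $p$ bounds the conversion rate (Theorems~\ref{thm:regret} and~\ref{thm:lower}).
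\item We find the minimax regret without intermediate signals, including the constant in the exponent (Theorem~\ref{thm:last}).
\item For logistic layers with small drop-off rates, we show that intermediate signals remove the depth from the leading term, but that no algorithm removes it altogether (Theorem~\ref{thm:logistic}).
\end{enumerate}

\section{Formulation}

\paragraph{Funnel structure.} Contexts lie in a compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$, and for convenience $0\notin\mathcal X$. A funnel consists of maps $Z_1,\dots,Z_J:\mathcal X\to[0,1]$. A user with context $x$ draws independent $z_j\sim\mathrm{Bernoulli}(Z_j(x))$, and the agent sees $r_j=z_1\cdots z_j$ for $j\in[J]$. Put $r_0=1$ and $P_j(x)=\prod_{i\le j}Z_i(x)$. Let $D=\max\{j\in[J]:r_{j-1}=1\}$ be the last layer reached. Then $z_j$ is observed when $j\le D$, and $\Pr(D\ge j\mid x)=P_{j-1}(x)$.

\paragraph{Contextual bandit with funnel structure.} Each of $A\ge2$ arms has its own funnel $(Z_j^a)_j$. At step $t$ the agent sees a context $x_t$, drawn i.i.d.\ from an unknown distribution. It picks an arm $a_t$ and observes the output of that funnel. The regret and the optimal conversion rate are
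\[
\Reg(T)=\E\sum_{t=1}^T\Big[\max_aP_J^a(x_t)-P_J^{a_t}(x_t)\Big],\qquad p^*=\E\max_aP_J^a(x_1).
\]

\paragraph{Assumptions.} We allow the link to depend on the layer. The links, their domains and the bound $S$ below are known to the agent.

\begin{aspt}[Generalized linear layers]\label{a1}
There are nondegenerate compact intervals $I_j$ and links $\mu_j:I_j\to[0,1]$ such that $Z_j^a(x)=\mu_j(x^T\theta^*_{a,j})$. Here $\|\theta^*_{a,j}\|_2\le S$ and $x^T\theta^*_{a,j}\in I_j$ for all $x\in\mathcal X$.
\end{aspt}

\begin{aspt}[Smooth links]\label{a2}
On $I_j$ we have $0<c_j\le\mu_j'\le\kappa_j$, and $\mu_j'$ is $L_j$-Lipschitz.
\end{aspt}

We extend $\mu_j$ to $\mathbb R$ along its tangents at the endpoints of $I_j$, which preserves the derivative bounds. With $\bar\mu_j=\max_{I_j}\mu_j$, define the slope ratio, the level ratio and the curvature by
\[
\rho=\max_j\frac{\kappa_j}{c_j},\qquad \sigma=\max_j\frac{\bar\mu_j}{\min_{I_j}\mu_j},\qquad \chi=\max_j\frac{L_j}{c_j^2}.
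\]
Let $\phi(p)=\min\{1,\sigma p\}$, with $\phi\equiv1$ if $\sigma=\infty$. The quantity $\Gamma=1+S\max_j\kappa_j/\sqrt{\bar\mu_j}$ enters our bounds only through logarithms. We write $c,C$ for positive absolute constants, and $\tilde O$ hides powers of $\log(AJT\Gamma)$. Two cases serve as examples.
\begin{enumerate}
\item \textbf{Linear funnels:} $\mu_j(u)=u$ on $I_j=[0,1]$, so $\rho=1$ and $\chi=0$.
\item \textbf{Logistic funnels:} $\mu_j(u)=1/(1+e^{-b_j-u})$ on $I_j=[-1,1]$, where $b_j$ sets the base rate of layer $j$. Then $\rho,\sigma\le e^2$ for all base rates.
\end{enumerate}

\section{Supervised learning}

We begin with one funnel and $n$ independent users whose contexts have law $\nu$. Given a query $x$, we want a short confidence interval for $P_J(x)$.

\subsection{A potential argument over depth}

Adding up the error bars of the layers loses a polynomial factor in $J$. Two observations avoid this loss. First, the errors of successive layers are nearly martingale differences in $j$, so it is their variances that add. Second, the variance at layer $j$ can be charged to the users who leave there. The next lemma bounds the total charge. It runs the elliptical potential argument \citep{abbasi2011} in order of exit instead of order of arrival.

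\begin{lem}\label{lem:pot}
Let $(x_s,D_s)\in\mathcal X\times\{0,\dots,J\}$ for $s\in[N]$. Let $\epsilon>0$ and $\iota\ge\log(1+(N+1)/\epsilon)$. For $j\ge1$ put
\[
V_j=\epsilon I+\sum_{s:D_s\ge j}x_sx_s^T,\qquad h_j(x)=x^TV_j^{-1}x,
\]
and put $h_0=0$. Then the following hold.
\begin{enumerate}
\item[(a)] $\sum_sh_{D_s}(x_s)\le d\log(1+N/\epsilon)$.
\item[(b)] $\sum_{j=1}^Jh_j(x)^{-1}\sum_{s:D_s=j}(x^TV_j^{-1}x_s)^2\le\iota$ for every $x\in\mathcal X$.
\item[(c)] If the pairs are i.i.d.\ and $(x,D)$ is an independent copy, then $\E\min\{1,h_D(x)\}\le2d\iota/(N+1)$.
\end{enumerate}
\end{lem}

\subsection{Product-limit algorithm}

Fix $\delta\in(0,1)$ and set
\[
\iota=4\log\frac{2(n+1)J\Gamma}{\delta},\quad \epsilon=\frac1{(n+1)J^2\Gamma^2},\quad m=1+\lfloor\rho^4\chi^2d^2\iota\rfloor,\quad \beta=900\rho\sqrt\iota .
\]
Let $M$ be the least odd integer that is at least $8\iota$, and let $N=m\lfloor n/(2Mm)\rfloor$. If $N=0$ we output $[0,1]$. Otherwise we form $M$ disjoint blocks of $2N$ users. Each block is split into a pilot sample of size $N$ and $m$ groups of size $N/m$. We describe the work done on one block.

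The pilot sample defines $\tilde V_j$ and $\tilde h_j$ as in Lemma~\ref{lem:pot}. Let $\tilde\theta_j$ minimize, over $\|\theta\|_2\le S$, the convex function
\[
\mathcal L_j(\theta)=\sum_{s\text{ in the pilot}:\,D_s\ge j}\Big(\int_0^{x_s^T\theta}\mu_j(u)\,du-z_{js}x_s^T\theta\Big)+\frac{c_j\epsilon}2\|\theta\|_2^2 .
\]
For group $g$, let $R_j^g$ be the set of its users with $D_s\ge j$ and $\tilde h_j(x_s)\le1$. Put $V_j^g=\epsilon I+\sum_{s\in R_j^g}x_sx_s^T$ and $h_j^g(x)=x^T(V_j^g)^{-1}x$.

Given the query $x$, let $G_j$ be the $\lceil m/2\rceil$ groups with the smallest $h_j^g(x)$, breaking ties by index. For $g\in G_j$ and $s\in R_j^g$, set $\alpha_{js}=x^T(V_j^g)^{-1}x_s/|G_j|$. All other $\alpha_{js}$ are zero. The estimate of $Z_j(x)$ and its leverage are
\begin{align*}
\hat Z_j&=\mu_j(x^T\tilde\theta_j)+\sum_s\alpha_{js}\frac{\mu_j'(x^T\tilde\theta_j)}{\mu_j'(x_s^T\tilde\theta_j)}\big(z_{js}-\mu_j(x_s^T\tilde\theta_j)\big),\\
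\ell_j&=\max\Big\{\tilde h_j(x),\ \frac1m\max_{g\in G_j}h_j^g(x)\Big\}.
\end{align*}
Finally let $\hat P_j=\prod_{i\le j}\hat Z_i$. Averaging over groups keeps each weight $\alpha_{js}$ small, which controls the bias caused by curvature. For linear funnels there is only one group.

Algorithm~\ref{alg:ci} follows the product until it is no longer reliable. We run it on each block, and let $\underline P(x)$ and $\overline P(x)$ be the medians of the $M$ lower and the $M$ upper endpoints.

\begin{algorithm}[ht]
\caption{Product-limit interval from one block}\label{alg:ci}
Set $\mathcal C_0=\{1\}$ and use the convention $\max\emptyset=1$. For $j=1,\dots,J$:
\begin{enumerate}
\item If $\ell_j>1/m$, return $[0,\max\mathcal C_{j-1}]$.
\item With $\eta_j=\max_{i\le j}\hat P_{i-1}\ell_i$, compute the interval
\[\mathcal C_j=\big\{p\in[0,1]:|p-\hat P_j|\le\beta\sqrt{2\eta_j\phi(p)}\big\}.\]
\item Unless $\emptyset\ne\mathcal C_j\subseteq[\hat P_j/2,2\hat P_j]$, return $[0,\max\mathcal C_j]$.
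\end{enumerate}
Return $\mathcal C_J$.
\end{algorithm}

\subsection{Upper bound on prediction error}

\begin{thm}[Prediction error at any depth]\label{thm:pred}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\nu$ and every fixed $x\in\mathcal X$, we have $\underline P(x)\le P_J(x)\le\overline P(x)$ with probability at least $1-\delta$. If $x\sim\nu$ is independent of the data, then
\[
\E\big[\overline P(x)-\underline P(x)\big]\le C\Big(\sqrt{\phi(p)\gamma}+\min\{\sqrt\gamma,\sigma\gamma\}+\rho^2\chi^2d^2\gamma\Big),
\]
where $p=\E P_J(x)$ and $\gamma=\rho^2d\iota^3/(n+1)$.
\end{thm}

For linear funnels the bound is $\tilde O(\sqrt{d/n})$. It is informative even when there are many more layers than users.

\section{Regret Analysis for Contextual Bandit}

\subsection{Elimination algorithm}

Theorem~\ref{thm:pred} needs i.i.d.\ data, so we work in batches. It also controls only the average length under the sampling policy, whereas elimination needs short intervals for all remaining arms. We therefore reweight the policy $K=\lceil\log_2A\rceil$ times in favor of arms with long intervals. This update is adapted from the John ellipsoid iteration of \citet{cohen2019}.

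\begin{algorithm}[ht]
\caption{Reweighted elimination for funnels}\label{alg:cb}
Set $\delta=1/(AT^2)$ and $\mathcal A(x)=[A]$. For $n=1,2,4,\dots$, run the following epoch, stopping when $T$ steps have been used.
\begin{enumerate}
\item Let $\pi^1(\cdot\mid x)$ be uniform on $\mathcal A(x)$.
\item For $i=1,\dots,K$, play $\pi^i$ for $n$ steps. From this batch alone, build the interval $[\underline P^i_a(x),\overline P^i_a(x)]$ of each arm. Set
\[W_a^i(x)=\overline P^i_a(x)-\underline P^i_a(x)+1/T,\qquad \pi^{i+1}(a\mid x)\propto\pi^i(a\mid x)W_a^i(x).\]
\item Let $[\underline P_a(x),\overline P_a(x)]$ be the shortest of the $K$ intervals at $(x,a)$. Keep $a$ in $\mathcal A(x)$ if $\overline P_a(x)\ge\max_{a'\in\mathcal A(x)}\underline P_{a'}(x)$.
\end{enumerate}
\end{algorithm}

The sets and policies in Algorithm~\ref{alg:cb} are evaluated only at the current context. The computation consists of polynomially many convex programs and linear systems in dimension $d$.

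\subsection{Regret analysis}

\begin{thm}[Regret at any depth]\label{thm:regret}
Let $\Lambda=\log(2AJT\Gamma)$ and $Q=\rho^2Ad\Lambda^4$. Under Assumptions~\ref{a1} and~\ref{a2}, for every context distribution, Algorithm~\ref{alg:cb} satisfies
\[
\Reg(T)\le C\Big(\sqrt{\phi(p^*)QT}+\min\{\sqrt{QT},\sigma Q\Lambda\}+\rho^2\chi^2d^2Q\Lambda\Big).
\]
\end{thm}

\begin{cor}\label{cor}
For linear funnels, $\Reg(T)\le C\sqrt{AdT}\,\Lambda^2$. If $\rho$ and $\chi$ are bounded, the regret is $\tilde O(\sqrt{AdT}+Ad^3)$. If $\rho$ and $\sigma$ are bounded, it is $\tilde O(\sqrt{p^*AdT}+Ad+\chi^2Ad^3)$.
\end{cor}

No term involves the inverse probability of reaching the last layer. The next theorem shows that both leading terms are tight.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\mu_j(u)=u$ and $S=\sqrt d$, and let $J$ be arbitrary.
\begin{enumerate}
\item[(a)] If $T\ge Ad$, every algorithm has regret at least $c\sqrt{AdT}$ on some instance with $\theta^*_{a,1}=\dots=\theta^*_{a,J}$ for all $a$.
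\item[(b)] If $p\le1/2$ and $pT\ge Ad$, every algorithm has regret at least $c\sqrt{pAdT}$ on some instance with $\sigma=2$ and $p^*\le p$.
\end{enumerate}
\end{thm}

By part (a), even knowing that all layers are identical improves the minimax regret of linear funnels by at most logarithmic factors.

\section{The Value of Intermediate Signals}

In their experiments, \citet{xu2020} compare with a baseline that learns from $r_J$ alone. We now determine how well any such method can do. Throughout this section, $A=2$ and $S=\sqrt d$.

\subsection{Linear funnels}

Let $\mathcal R^{\rm all}$ be the minimax regret over linear funnels and context distributions, for given $d$, $J$ and $T$. Let $\mathcal R^{\rm last}$ be the same quantity for agents that see only the context and $r_J$.

\begin{thm}[Regret from the final signal]\label{thm:last}
Let $k\ge2$ be an integer.
\begin{enumerate}
\item[(a)] If $d\ge k$, $J\ge d^k$ and $T\ge d^{2k^2}$, then $\mathcal R^{\rm last}\ge\frac1{40}\sqrt{\lfloor d/k\rfloor^kT}$.
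\item[(b)] If $J\le T$ and $T\ge4^k$, then
\[\mathcal R^{\rm last}\le C\sqrt{k\big((d+1)^k+d^2T^{1/(2k)}\big)T}\,\log(dT).\]
\item[(c)] Let $J=T\to\infty$, with $\log\log T=o(\log d)$ and $\log d=o(\log T)$. Then
\[
\mathcal R^{\rm all}=d^{1/2+o(1)}\sqrt T,\qquad \mathcal R^{\rm last}=\sqrt T\exp\Big((1+o(1))\sqrt{\tfrac18\log d\,\log T}\Big).
\]
\end{enumerate}
\end{thm}

For $J=d^k$, the bound in (a) is $\sqrt{JT}$ up to a factor that depends only on $k$. So no method based on the final signal has regret $\mathrm{poly}(d,\log J,\log T)\sqrt T$. In particular, Corollary~\ref{cor} is not explained by $P_J$ lying in a small function class.

\subsection{Logistic funnels}

Let $\mu_j(u)=1/(1+e^{-u}/J)$ on $[-1,1]$, so that each layer loses a fraction of order $1/J$ of its users. Here $\chi=O(J)$, and Theorem~\ref{thm:regret} gives regret $\tilde O(\sqrt{dT}+d^3J^2)$.

\begin{thm}[Logistic layers]\label{thm:logistic}
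For each $k\ge2$ there are $c_k,c_k',C_k>0$ such that the following hold for this link, with $d=kq$ and every sufficiently large integer $q$.
\begin{enumerate}
\item[(a)] If $J=2^{k-1}q^k$ and $T\ge C_kJ^3$, every agent that sees only the context and $r_J$ has regret at least $c_k'\sqrt{JT}$ on some instance.
\item[(b)] If $T=\lfloor c_kq^{3k}\rfloor$ and $J=T^3$, every agent, even with all signals, has regret at least $c_k'T^{2/3}$ on some instance.
\end{enumerate}
\end{thm}

In (b), $d$ is of order $T^{1/(3k)}$ and $k$ is arbitrary. Hence bounded $\rho$ and $\sigma$ do not suffice for regret $\mathrm{poly}(d,\log J,\log T)\sqrt T$, and some dependence on the curvature is necessary in Theorem~\ref{thm:regret}.

\section{Discussion}

A funnel with linear layers is, up to logarithms, as easy to optimize as one layer. The intermediate signals are necessary for this, while similarity between layers is not.

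Several questions remain. Our algorithm uses i.i.d.\ contexts, and we have not shown that its factors of $\log J$ or the exponents in its curvature term are optimal. Theorem~\ref{thm:lower}(a) concerns the worst case, where conversions are frequent. When they are rare, similarity may still reduce the regret below $\sqrt{p^*AdT}$, and we do not determine by how much.

\begin{thebibliography}{99}
\bibitem[Aalen(1989)]{aalen1989} O. Aalen. A linear regression model for the analysis of life times. \emph{Statistics in Medicine}, 1989.
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi2011} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Auer(2002)]{auer2002a} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Auer et al.(2002)]{auer2002b} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
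\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Bae and Lee(2026)]{bae2026} S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
\bibitem[Chu et al.(2011)]{chu2011} W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Cohen et al.(2019)]{cohen2019} M. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem[Cui and Papanicolaou(2026)]{cui2026} Y. Cui and A. Papanicolaou. Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan--Meier survival estimation. arXiv:2611.24988, 2026.
\bibitem[Deshmukh et al.(2017)]{deshmukh2017} A. Deshmukh, U. Dogan and C. Scott. Multi-task learning for contextual bandits. \emph{NeurIPS}, 2017.
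\bibitem[Gill and Johansen(1990)]{gill1990} R. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.}, 1990.
\bibitem[Kaplan and Meier(1958)]{kaplan1958} E. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. \emph{JASA}, 1958.
\bibitem[Kveton et al.(2015)]{kveton2015} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Combinatorial cascading bandits. \emph{NeurIPS}, 2015.
\bibitem[Li et al.(2017)]{li2017} L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}, 2017.
\bibitem[Liu et al.(2023)]{liu2023} X. Liu, J. Zuo, S. Wang, J. Lui, M. Hajiesmaili, A. Wierman and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. \emph{ICML}, 2023.
\bibitem[Vial et al.(2022)]{vial2022} D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. \emph{NeurIPS}, 2022.
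\bibitem[Y.~Xu et al.(2026)]{xu2026} Y. Xu, W. Lu and R. Song. Online survival analysis: a bandit approach under Cox PH model. arXiv:2604.20296, 2026.
\bibitem[Z.~Xu et al.(2020)]{xu2020} Z. Xu, A. Meisami and A. Tewari. Decision making problems with funnel structure: a multi-task learning approach with application to email marketing campaigns. arXiv:2010.08048, 2020.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:pot}}

(a) The sum equals $\sum_{j=1}^J\operatorname{tr}(I-V_j^{-1}V_{j+1})$. Applying $1-y\le-\log y$ to eigenvalues bounds it by $\sum_j\log(\det V_j/\det V_{j+1})$. This telescopes, and $V_{J+1}=\epsilon I$ while $V_1\preceq(\epsilon+N)I$.

(b) Write $h_j=h_j(x)$ and $y=V_j^{-1}x$. The inner sum equals $h_j-y^TV_{j+1}y$. By Cauchy--Schwarz, $h_j^2=(y^Tx)^2\le(y^TV_{j+1}y)h_{j+1}$. So the $j$th term is at most $1-h_j/h_{j+1}\le\log(h_{j+1}/h_j)$. This telescopes, and $h_{J+1}/h_1\le1+N/\epsilon$.

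(c) Add $(x,D)$ to the sample. By the Sherman--Morrison formula, its term in (a) is $h_D(x)/(1+h_D(x))\ge\frac12\min\{1,h_D(x)\}$. The $N+1$ terms are exchangeable and sum to at most $d\iota$. \qed

\subsection{The pilot estimates}

Write $\Delta_j=\tilde\theta_j-\theta_j^*$ and $w_j=c_j^2/\bar\mu_j$. The next lemma says that the $J$ pilot regressions together have the squared error of one.

\begin{lem}\label{lem:pilot}
We have $\E\sum_jw_j\|\Delta_j\|^2_{\tilde V_j}\le4d\iota$. For a new user $(x,D)$ with $x\sim\nu$,
\[
\E\sum_{j\le D}w_j\one\{\tilde h_j(x)\le1\}(x^T\Delta_j)^2\le\frac{36\rho^2d\iota}{N+1}.
\]
\end{lem}

\begin{proof}
The Hessian of $\mathcal L_j$ dominates $c_j\tilde V_j$. Together with the optimality of $\tilde\theta_j$, this gives, for every $\|\theta\|_2\le S$,
\begin{equation}\label{eq:vi}
c_j\|\theta-\tilde\theta_j\|^2_{\tilde V_j}\le\langle\nabla\mathcal L_j(\theta),\theta-\tilde\theta_j\rangle .
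\end{equation}
Let $\xi_{js}=z_{js}-Z_j(x_s)$. Taking $\theta=\theta_j^*$ and using $w_jS^2\le\Gamma^2$, we obtain
\[
w_j\|\Delta_j\|^2_{\tilde V_j}\le\frac2{\bar\mu_j}\Big\|\sum_{s:D_s\ge j}\xi_{js}x_s\Big\|^2_{\tilde V_j^{-1}}+2\epsilon\Gamma^2 .
\]
Condition on the contexts and the first $j-1$ layers. The $\xi_{js}$ are then independent and centered, with variance at most $\bar\mu_j(1-Z_j(x_s))$. A user who fails at layer $j$ has $D_s=j$. So the first term has expectation at most $2\E\sum_{s:D_s=j}\tilde h_j(x_s)$. Summing over $j$ and using Lemma~\ref{lem:pot}(a) gives $2d\iota+2\le4d\iota$. The same bound holds for $N+1$ users.

Now add the new user to the pilot. Let $\theta_j^+$ be the resulting estimate, and put $\Delta_j^+=\theta_j^+-\theta_j^*$. For $j\le D$, take $\theta=\theta_j^+$ in \eqref{eq:vi}. Since $\theta_j^+$ is optimal for the enlarged objective,
\[
c_j\|\theta_j^+-\tilde\theta_j\|^2_{\tilde V_j}\le|\mu_j(x^T\theta_j^+)-z_j|\,|x^T(\theta_j^+-\tilde\theta_j)| .
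\]
Hence $|x^T(\theta_j^+-\tilde\theta_j)|\le\tilde h_j(x)(\kappa_j|x^T\Delta_j^+|+|\xi_j|)/c_j$, where $\xi_j=z_j-Z_j(x)$. When $\tilde h_j(x)\le1$, it follows that
\[
w_j(x^T\Delta_j)^2\le8\rho^2w_j(x^T\Delta_j^+)^2+2\min\{1,\tilde h_j(x)\}\,\xi_j^2/\bar\mu_j .
\]
Sum over $j\le D$ and take expectations. By exchangeability and the first claim, the first term contributes at most $32\rho^2d\iota/(N+1)$. By the same variance bound as before and Lemma~\ref{lem:pot}(c), the second contributes at most $2\E\min\{1,\tilde h_D(x)\}\le4d\iota/(N+1)$.
\end{proof}

\subsection{Deviation of the product}

Fix a block and a query $x$, and write $Z_j=Z_j(x)$ and $P_j=P_j(x)$. Each $\tilde h_j$ and each $h_j^g$ is nondecreasing in $j$. So are the order statistics of the $h_j^g(x)$, and therefore so is $\ell_j$.

For a user $s$ in a group, let $D_s'$ be the largest $j\le D_s$ with $\tilde h_j(x_s)\le1$, allowing $j=0$. Then $R_j^g$ consists of the users of group $g$ with $D_s'\ge j$. Given the pilot, the pairs $(x_s,D_s')$ are i.i.d., so Lemma~\ref{lem:pot} applies to each group.

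\begin{lem}\label{lem:dev}
Let $y_j=\max_{i\le j}|\hat P_{i-1}|\sqrt{\bar\mu_i\ell_i}\prod_{i<l\le j}Z_l$. With probability at least $0.8$, we have $|\hat P_j-P_j|\le\beta y_j$ for all $j$ with $\ell_j\le1/m$.
\end{lem}

\begin{proof}
Let $\mathcal F_j$ be generated by the pilot, the contexts of the groups, and their signals $r_1,\dots,r_j$. The quantities $\alpha_{js}$, $\ell_j$, $\hat P_{j-1}$ and $y_j$ are $\mathcal F_{j-1}$-measurable. With $0/0=0$, put
\[
\zeta_j=\one\{\ell_j\le1/m\}\,\hat P_{j-1}(\hat Z_j-Z_j)/y_j .
\]
If $\ell_j\le1/m$, telescoping gives $\hat P_j-P_j=\sum_{i\le j}\zeta_i\,y_i\prod_{i<l\le j}Z_l$. Since $y_{i+1}\ge Z_{i+1}y_i$, the coefficients of the $\zeta_i$ are nonnegative and nondecreasing in $i$. The last one is $y_j$. Summation by parts then yields
\begin{equation}\label{eq:abel}
|\hat P_j-P_j|\le2y_j\max_{l\le J}\Big|\sum_{i\le l}\zeta_i\Big| .
\end{equation}
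We bound the conditional variances and means of the $\zeta_j$, using $|\hat P_{j-1}|/y_j\le(\bar\mu_j\ell_j)^{-1/2}$.

\emph{Variances.} Conditional independence gives
\[
\operatorname{Var}(\zeta_j\mid\mathcal F_{j-1})\le\frac{\rho^2}{\ell_j}\,\E\Big[\sum_s\alpha_{js}^2(1-z_{js})\,\Big|\,\mathcal F_{j-1}\Big].
\]
A user in $R_j^g$ with $z_{js}=0$ has $D_s'=j$. Also $|G_j|\ge m/2$, and $\ell_j\ge h_j^g(x)/m$ for $g\in G_j$. By Lemma~\ref{lem:pot}(b),
\[
\E\sum_j\operatorname{Var}(\zeta_j\mid\mathcal F_{j-1})\le\frac{4\rho^2}m\,\E\sum_g\sum_j\sum_{s\in g:\,D_s'=j}\frac{(x^T(V_j^g)^{-1}x_s)^2}{h_j^g(x)}\le4\rho^2\iota .
\]

\emph{Means.} Expand $\mu_j$ to first order around $x^T\tilde\theta_j$ and around each $x_s^T\tilde\theta_j$. This bounds $|\E[\hat Z_j\mid\mathcal F_{j-1}]-Z_j|$ by
\[
\kappa_j\Big|\Big(x-\sum_s\alpha_{js}x_s\Big)^T\Delta_j\Big|+\frac{\rho L_j}2\sum_s|\alpha_{js}|(x_s^T\Delta_j)^2+\frac{L_j}2(x^T\Delta_j)^2 .
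\]
The vector $x-\sum_s\alpha_{js}x_s$ is the average of $\epsilon(V_j^g)^{-1}x$ over $g\in G_j$, so its norm is at most $\sqrt{\epsilon m\ell_j}$. As $\|\Delta_j\|_2\le2S$ and $m\le n$, the first term is at most $2\sqrt{\bar\mu_j\ell_j}/J$.

For the second term, $h_j^g(x_s)\le1$ when $s\in R_j^g$, so $|\alpha_{js}|\le2\sqrt{\ell_j/m}$. For the third, $\ell_j\le1/m$ implies $(x^T\Delta_j)^2\le\sqrt{\ell_j/m}\,\|\Delta_j\|^2_{\tilde V_j}$. Since $L_j\le\chi w_j\sqrt{\bar\mu_j}$, we conclude that
\[
|\E[\zeta_j\mid\mathcal F_{j-1}]|\le\frac2J+\frac{\chi w_j}{\sqrt m}\Big(\rho\sum_g\sum_{s\in R_j^g}(x_s^T\Delta_j)^2+\|\Delta_j\|^2_{\tilde V_j}\Big).
\]
The groups contain $N$ users in total. By Lemma~\ref{lem:pilot}, the sum over $j$ has expectation at most $2+40\rho^3\chi d\iota/\sqrt m\le42\rho\sqrt\iota$.

By Doob's inequality, the martingale part of $\sum_{i\le l}\zeta_i$ stays within $7\rho\sqrt\iota$ with probability at least $0.9$. By Markov's inequality, the predictable part stays within $420\rho\sqrt\iota$ with probability at least $0.9$. Now apply \eqref{eq:abel}.
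\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}

Assume first that $N>0$, and define $H=\max_jP_{j-1}\min\{\ell_j,1/m\}$.

\emph{Coverage of one block.} Work on the event of Lemma~\ref{lem:dev}. We show by induction that $P_j\in\mathcal C_j$ whenever $\mathcal C_j$ is computed. In that case all earlier layers have passed step 3, so $0\le\hat P_{i-1}\le2P_{i-1}$ for all $i\le j$. Moreover $P_{i-1}\bar\mu_i\prod_{i<l\le j}Z_l\le\phi(P_j)$, by the definition of $\sigma$. Hence $y_j^2\le2\eta_j\phi(P_j)$, which gives $P_j\in\mathcal C_j$. We also get $\eta_j\le2H$. Since $P_J\le P_j$ for all $j$, the returned interval contains $P_J$.

\emph{Length for one block.} If the algorithm returns in step 1, the length is at most $2\hat P_{j-1}\le4P_{j-1}\le4mH$. Otherwise let $\mathcal C_j$ be the last interval computed, and put $\bar p=\max\mathcal C_j$ and $v=2\beta\sqrt H$. Every point of $\mathcal C_j$ is within $v\sqrt{\phi(\bar p)}$ of $\hat P_j$. There are two cases.
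\begin{itemize}
\item If $v\sqrt{\phi(\bar p)}>\bar p/4$, the length is at most $\bar p\le\min\{4v,16\sigma v^2\}$.
\item Otherwise $\hat P_j\ge3\bar p/4$ and $\mathcal C_j\subseteq[\frac23\hat P_j,\frac43\hat P_j]$. So step 3 is passed, and $j=J$. Also $P_J\ge\bar p/2$, so the length is at most $3v\sqrt{\phi(P_J)}$.
\end{itemize}
In all cases the length is at most
\[
\Phi(H):=6\beta\sqrt{H\phi(P_J)}+\min\{8\beta\sqrt H,\,64\sigma\beta^2H\}+4mH .
\]

\emph{Medians.} Let $\bar H(x)$ be the expectation of $H$ over the data. By Markov's inequality, each block independently returns an interval that contains $P_J$ and has length at most $\Phi(20\bar H(x))$, with probability at least $3/4$. By Hoeffding's inequality, a majority of the blocks do so, except with probability $e^{-M/8}\le\delta/(n+1)$. In that case $[\underline P(x),\overline P(x)]$ contains $P_J$ and has length at most $2\Phi(20\bar H(x))$. This proves the coverage claim.

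\emph{Average over queries.} Let $(x,D)$ be a new user with $x\sim\nu$, and define $D'$ as for the groups. Since $\ell_j$ is nondecreasing and $\Pr(D\ge j\mid x)=P_{j-1}$, the conditional expectation of $\min\{\ell_D,1/m\}$ given $x$ and the data is at least $H$.

At least $m/2$ groups have $h_D^g(x)\ge\max_{g'\in G_D}h_D^{g'}(x)$. Also $D'=D$ unless $\tilde h_D(x)>1$. Therefore
\[
\min\{\ell_D,1/m\}\le\min\{1,\tilde h_D(x)\}+\frac2{m^2}\sum_g\min\{1,h^g_{D'}(x)\}.
\]
Lemma~\ref{lem:pot}(c) and $N\ge n/(4M)$ now give $\E\bar H(x)\le6d\iota/N\le Cd\iota^2/(n+1)$. By the Cauchy--Schwarz and Jensen inequalities, the expected length is at most
\[
C\Big(\sqrt{\phi(p)\gamma}+\min\{\sqrt\gamma,\sigma\gamma\}+\frac{md\iota^2}{n+1}\Big).
\]
This also holds for $N=0$, since then $n<2Mm$ and the last term is bounded below by a constant.

The last term is at most $\gamma+\rho^2\chi^2d^2\gamma$. If $\gamma\le1$, then $\gamma\le\min\{\sqrt\gamma,\sigma\gamma\}$ and the claimed bound follows. If $\gamma>1$, the claimed bound is trivial. \qed

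\subsection{Proof of Theorem~\ref{thm:regret}}

Fix a completed epoch with batch size $n$, and let $\bar W^i(x)=\sum_a\pi^i(a\mid x)W_a^i(x)$.

\emph{One batch.} Condition on the history before batch $i$. Let $\pi_a$ be the marginal probability that $\pi^i$ plays $a$. For $\pi_a>0$, let $\nu_a$ be the law of the context given this action, and let $p_a=\E_{\nu_a}P_J^a$.

Given the actions in the batch, the $n_a$ users of arm $a$ are i.i.d.\ with context law $\nu_a$. So Theorem~\ref{thm:pred} applies to them, with $\iota\le C\Lambda$. For a fresh context $x$ we have $\E\bar W^i(x)=\sum_a\pi_a\E_{\nu_a}W_a^i$. Since $n_a$ is binomial, $\sum_a\pi_a\E[1/(n_a+1)]\le A/n$. Since $\phi$ is concave and nondecreasing, $\sum_a\pi_a\phi(p_a)\le\phi(p^*)$. With $\gamma_n=\rho^2Ad\Lambda^3/n$, Cauchy--Schwarz and Jensen give
\begin{equation}\label{eq:batch}
\E\bar W^i(x)\le C\Big(\sqrt{\phi(p^*)\gamma_n}+\min\{\sqrt{\gamma_n},\sigma\gamma_n\}+\rho^2\chi^2d^2\gamma_n\Big)+\frac1T .
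\end{equation}

\emph{One epoch.} For each arm $a$ in $\mathcal A(x)$ at the start of the epoch,
\[
\prod_{i=1}^K\frac{W_a^i(x)}{\bar W^i(x)}=\frac{\pi^{K+1}(a\mid x)}{\pi^1(a\mid x)}\le A\le2^K .
\]
By the AM--GM inequality, $\min_iW_a^i(x)\le\frac2K\sum_i\bar W^i(x)$.

Consider a step $t$ in the next epoch. The context $x_t$ is independent of the at most $AT$ intervals built so far. So they are all valid at $x_t$, except with probability $1/T$. When they are valid, an optimal arm $a^*$ has never been eliminated at $x_t$. The played arm satisfies $\overline P_{a_t}(x_t)\ge\underline P_{a^*}(x_t)$. Its gap is thus at most the sum of the two lengths, which is at most $\frac4K\sum_i\bar W^i(x_t)$.

\emph{Summation.} The next epoch has at most $2Kn$ steps. Each has expected regret at most $1/T$ plus four times the right side of \eqref{eq:batch}. Completed epochs satisfy $Kn\le T$, and $K\le C\Lambda$. Summing over them gives
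\[
\sum_nKn\sqrt{\gamma_n}\le C\sqrt{QT},\qquad \sum_nKn\gamma_n\le CQ\Lambda .
\]
The first epoch costs at most $\min\{K,T\}$, and the terms $1/T$ add a constant. Both are absorbed by $C\min\{\sqrt{QT},\sigma Q\Lambda\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All our lower bounds end with the following form of the argument of \citet{auer2002b}. From here on, $N$ denotes a number of contexts.

\begin{lem}\label{lem:lb}
Suppose there are $N$ equally likely contexts, and context $i$ has an unknown label $\omega_i\in[A]$. At context $i$, arm $\omega_i$ beats every other arm by at least $\Delta$, and the feedback of arm $a$ has a law $\mathsf Q_{i,a}^{\omega_i}$ that does not depend on the other labels. Suppose there are laws $\mathsf Q_{i,a}$ with $\sum_{\omega\in[A]}\mathrm{KL}(\mathsf Q_{i,a}\|\mathsf Q_{i,a}^\omega)\le AN/(8T)$ for all $i,a$. Then every algorithm has regret at least $T\Delta/4$ on average over uniform labels.
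\end{lem}

\begin{proof}
Fix a step $t$, a context $i$ and the other labels. Let $\mathbb P_\omega$ be the law of the history before $t$ when $\omega_i=\omega$. Let $\mathbb P_0$ be its law when the feedback at $i$ follows $\mathsf Q_{i,a}$. Context $i$ appears at most $T/N$ times in expectation, so the chain rule gives $\sum_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le A/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Given $x_t=i$, the best arm is therefore played with average probability at most $1/A+1/4\le3/4$.
\end{proof}

Take the $d$ standard basis vectors as contexts. The pass probabilities at different contexts can then be set freely, with $\|\theta^*_{a,j}\|_2\le\sqrt d$. We use the feedback law of a suboptimal arm as $\mathsf Q_{i,a}$.

(a) Let $\varepsilon^2=Ad/(8T)$. Every layer is passed with probability $e^{-(1-\varepsilon)/J}$ for the best arm and $e^{-1/J}$ for the others. The feedback can be generated as $r_j=\one\{Y>j/J\}$, where $Y$ is exponential with rate $1-\varepsilon$ or $1$. So the divergence is at most $-\log(1-\varepsilon)-\varepsilon\le\varepsilon^2$. The gap is at least $\varepsilon/e$, and Lemma~\ref{lem:lb} applies.

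(b) Let $\varepsilon^2=Ad/(8pT)$, $I_1=[p/2,p]$, and $I_j=[1/2,1]$ for $j>1$. The first layer is passed with probability $(1+\varepsilon)p/2$ for the best arm and $p/2$ for the others. Later layers are always passed. The divergence is at most $p\varepsilon^2$ and the gap is $p\varepsilon/2$, so Lemma~\ref{lem:lb} applies again. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

\paragraph{Hiding many bits in a product.} Let $q=\lfloor d/k\rfloor$ and $N=q^k$. For $v\in[q]^k$, let $x_v=k^{-1/2}(e_{v_1},\dots,e_{v_k})$, padded with zeros, where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. Contexts are uniform on these $N$ points. For $B\subseteq[k]$, put
\[
t_{v,B}(x_{v'})=|\{l\in B:v_l'=v_l\}| .
\]
This is a linear function of the context, with $|B|$ coefficients equal to $\sqrt k$ and the rest zero. The constant $1$ is also linear, with $kq$ coefficients equal to $1/\sqrt k$. Write $\partial_kf=\sum_{i=0}^k(-1)^{k-i}\binom kif(i)$ for the $k$th finite difference of $f$.

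\begin{lem}\label{lem:parity}
Assign a parity $\omega_v\in\{0,1\}$ to every $v$. For any function $f$, the sum
\[
\sum_v\ \sum_{B:\,|B|\equiv\omega_v\ (\mathrm{mod}\ 2)}f\big(t_{v,B}(x_{v'})\big)
\]
depends on $v'$ and the parities only through $\omega_{v'}$. Its two values differ by $|\partial_kf|$.
\end{lem}

\begin{proof}
If $v_l\ne v_l'$, toggling $l$ in $B$ changes the parity of $B$ and preserves $t_{v,B}(x_{v'})$. So for $v\ne v'$ the inner sum does not depend on $\omega_v$. For $v=v'$, the even sum minus the odd sum is $\sum_B(-1)^{|B|}f(|B|)=\pm\partial_kf$. When all parities are even, the total is the same for every $v'$, by symmetry.
\end{proof}

\paragraph{Part (a).} Let $0\le\tau\le\tau_0:=1/(k(2q)^{k-1})$. Arm 2 has one layer with pass probability $1/2$. It also has a layer with pass probability $1-\tau t_{v,B}(x)$ for every $v$ and every $B$ of parity $\omega_v$. This uses $1+2^{k-1}q^k\le d^k$ layers, and the remaining layers are always passed. All coefficients lie in $[0,1/\sqrt k]$, so the norm bound holds.

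At any context, the failure probabilities $\tau t_{v,B}(x)$ sum to $\tau k2^{k-2}q^{k-1}\le1/2$. Hence the conversion probability lies in $[1/4,1/2]$. Apply Lemma~\ref{lem:parity} with $f(t)=\log(1-\tau t)$. The conversion probability at $x_v$ takes one of two values $p_0,p_1$, according to $\omega_v$. By the mean value theorem for finite differences, $|\partial_kf|\ge(k-1)!\,\tau^k$. So $|p_0-p_1|\ge\tau^k/4$.

Since $kq\le d$ and $2q\le d$, we have $N\tau_0^{-2k}\le d^{2k^2}\le T$. Also $p_0=p_1$ when $\tau=0$. By continuity, some $\tau\le\tau_0$ gives $|p_0-p_1|=\frac15\sqrt{N/T}$.

Let arm 1 convert with the constant probability $(p_0+p_1)/2$. Then $\omega_v$ determines the best arm at $x_v$, and the gap is $|p_0-p_1|/2$. The law of $r_J$ at $x_v$ depends on no other parity. The divergence between its two possible laws is at most $\frac{16}3(p_0-p_1)^2\le N/(4T)$. Lemma~\ref{lem:lb}, with one of these laws as the reference, gives regret at least $\sqrt{NT}/40$.

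\paragraph{Part (b).} We construct a small uniform cover of the conversion functions. Fix a linear funnel. Let $\lambda_j=1-Z_j$, and let $\mathcal X_0=\{x\in\mathcal X:\sum_j\lambda_j(x)\le\log T\}$. Put $\tau=T^{-1/(2k)}\le1/2$, and call layer $j$ \emph{large} if $\lambda_j(x)>\tau$ for some $x\in\mathcal X_0$.

We first bound the number of large layers, for which we may assume $\mathcal X_0\ne\emptyset$. Among the vectors $(1,x)$ with $x\in\mathcal X_0$, choose a basis $(1,x^{(i)})$ of their span with maximal volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis; this is a barycentric spanner \citep{awerbuch2008}. Since $\lambda_j$ is affine and nonnegative on $\mathcal X$, we get $\max_{\mathcal X_0}\lambda_j\le\sum_i\lambda_j(x^{(i)})$. Summing over $j$ shows that at most $(d+1)\tau^{-1}\log T$ layers are large.

Define
\[
\psi(x)=\sum_{j\text{ not large}}\ \sum_{i=1}^k\frac{\lambda_j(x)^i}i,\qquad F(x)=e^{-\psi(x)}\prod_{j\text{ large}}Z_j(x).
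\]
On $\mathcal X\setminus\mathcal X_0$, both $F$ and $P_J$ lie between $0$ and $\exp(-\sum_j\lambda_j)\le1/T$. For $0\le\lambda\le1/2$ we have $\sum_{i>k}\lambda^i/i\le\lambda^{k+1}$. So on $\mathcal X_0$,
\[
|F-P_J|\le\tau^k\sum_j\lambda_j\le T^{-1/2}\log T .
\]

The polynomial $\psi$ has at most $(d+1)^k$ coefficients, each bounded by $Tk(d+1)^k$. Round them, and the coefficients of the large layers, to multiples of $T^{-2}(d+1)^{-k}$. This changes $\psi$ and each of the at most $T$ factors by at most $T^{-2}$, so it changes $F$ by $O(1/T)$. The rounded functions lie in a finite class, which does not depend on the instance, and the logarithm of its size is at most
\[
Ck\big((d+1)^k+d^2T^{1/(2k)}\big)\log^2(dT).
\]

Each pair of functions in this class defines a greedy policy. One of these policies is within $CT^{-1/2}\log T$ of optimal at every context. With two arms, Exp4 has expected regret $O(\sqrt{T\log|\Pi|})$ against any finite policy class $\Pi$, and it uses only the rewards \citep{auer2002b}. This proves (b).

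\paragraph{Part (c).} The formula for $\mathcal R^{\rm all}$ follows from Corollary~\ref{cor} and Theorem~\ref{thm:lower}(a), since $\log T=d^{o(1)}$.

For $\mathcal R^{\rm last}$, let $k_0=\sqrt{\log T/(2\log d)}$ and $k=\lfloor k_0\rfloor$. Then $k\to\infty$ and $\log k=o(\log d)$, and the conditions of (a) and (b) eventually hold. Each of $\lfloor d/k\rfloor^k$, $(d+1)^k$ and $d^2T^{1/(2k)}$ equals $\exp((1+o(1))k_0\log d)$. The remaining factors are $d^{o(1)}$. Finally, $\frac12k_0\log d=\sqrt{(\log d)(\log T)/8}$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}

We use the same $N=q^k$ contexts and parities. Implicit constants may depend on $k$. By the index of a layer we mean $x^T\theta^*_{a,j}$. All indices below are linear functions with values in $[-1,0]$ and coefficient norm at most $\sqrt d$.

(a) Give arm 2 a layer with index $-\tau t_{v,B}(x)$ for every $v$ and every $B$ of parity $\omega_v$, where $0\le\tau\le1/k$. Apply Lemma~\ref{lem:parity} with $f(t)=-\log(1+e^{\tau t}/J)$. The conversion probability takes two values $p_0,p_1\in[e^{-e},1/2]$. For $\tau=1/k$,
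\[
|\partial_kf|=(e^{1/k}-1)^k/J+O(J^{-2})\asymp1/J .
\]
So when $T\ge C_kJ^3$, we can choose $\tau$ with $|p_0-p_1|=c\sqrt{N/T}$ for a small constant $c$. Give all layers of arm 1 the constant index that yields conversion probability $(p_0+p_1)/2$. Lemma~\ref{lem:lb} gives regret of order $\sqrt{NT}\asymp\sqrt{JT}$.

(b) Draw the $J$ layers of arm 2 independently before the interaction starts. For each layer, pick $v$ uniformly, pick $B$ uniformly among the sets of parity $\omega_v$, and use the index $-t_{v,B}(x)/k$.

Apply Lemma~\ref{lem:parity} with $f(t)=e^{t/k}/(J+e^{t/k})$, for which again $|\partial_kf|\asymp1/J$. The mean failure probability of a layer at $x_v$ is $\bar\lambda_{\omega_v}$, where $\bar\lambda_0,\bar\lambda_1\in[1/(2J),e/J]$ and $|\bar\lambda_0-\bar\lambda_1|\asymp1/(NJ)$. Let every layer of arm 1 have failure probability $(\bar\lambda_0+\bar\lambda_1)/2$.

Consider first the \emph{averaged problem}, in which a user of arm 2 at $x_v$ fails each layer independently with probability $\bar\lambda_{\omega_v}$. Its gaps are of order $1/N$. The divergence between the two laws of the full feedback is $O(J^2(\bar\lambda_0-\bar\lambda_1)^2)=O(N^{-2})$. For $T=\lfloor c_kN^3\rfloor$ with $c_k$ small, Lemma~\ref{lem:lb} gives average regret of order $T/N\asymp T^{2/3}$.

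It remains to transfer this bound to the random funnel. Fix the parities and the contexts, and consider the array $(z_{jt})$ of outcomes that all $T$ users would have under arm 2. In both problems the $J$ rows are independent, and the entries have the same marginals. In both, the expected number of pairs of failures in a row is at most $(eT/J)^2$.

The probability that user $t$ alone fails in a row equals its marginal failure probability, minus the probability that it fails together with another user. So the two laws of a row are within $O(T^2/J^2)$ in total variation. The two laws of the array, and hence of the contexts and actions, are within $O(T^2/J)=O(1/T)$. The expected regret, measured with the gaps of the averaged problem, therefore changes by $O(1)$.

Finally, the true conversion probability of arm 2 at $x_v$ is a product of $J$ independent factors in $[1-e/J,1]$. Its mean is $(1-\bar\lambda_{\omega_v})^J$, and its variance is $O(1/J)$ by the Efron--Stein inequality. Measuring regret with the true gaps thus changes its expectation by $O(T/\sqrt J)=o(1)$. Some choice of parities and layers attains the average, which proves (b). \qed

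\end{document}
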